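# The Limits of Credit Assignment with State-Dependent Dependence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence graph tells a policy gradient estimator which local rewards an action can reach, and Le and Ta (2026) use it to prune all the others. We determine how much more the graph can offer. We assume a finite horizon, bounded rewards and bounded scores, and take the worst case over finite state spaces and joint initial distributions. For every family of state-dependent graphs, the large-sample minimax error of gradient estimation is given by the value of a finite guessing game. The formula is exact when each timestep has its own parameters, and holds up to logarithmic factors otherwise. In the former case, with $N$ agents and a fixed discount, the worst-case variance of pruning can be lowered by a factor of order $N$ on some graphs, and never by more than $64N$. We also show that state dependence has a polynomial price. On one family of two-step graphs, the error is $O(N^{5/2}/m)$ after $m$ episodes if the initial state determines the graph. If the same graphs may respond to actions, then for large $m$ every estimator has error $\Omega(N^3/m)$, the order obtained by ignoring the graph.

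## 1 Introduction

In cooperative Multi-Agent Reinforcement Learning, each agent must infer how its own actions changed the return of the team. A global reward makes this harder as the team grows (Bagnell and Ng, 2005; Kuba et al., 2021). Networked MDPs help by recording which agents can influence which others (Qu et al., 2020).

Le and Ta (2026) allow this network to vary with the state. Their estimator credits an action with another agent's rewards only from the *meeting time* onward, that is, once the action can have reached that agent. Their sample complexity gain over the standard policy gradient comes entirely from the variance of this estimator. This raises a question:

> *Given the dependence graph, how accurately can any method estimate the policy gradient, and does it matter that the graph reacts to the agents?*

We answer it for finite horizons, bounded rewards and bounded scores, in the worst case over finite state spaces and joint initial distributions. We make three contributions.

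First, we express the large-sample minimax error through a guessing game, for every family of graphs (Theorem 4.2). The constant is exact when each timestep has its own parameters, and sharing parameters over time costs at most logarithmic factors. The lower bound covers biased estimators and adaptive exploration.

Second, we show that pruning can lose a factor of order $N$ in this game at a fixed discount, and no more (Theorem 4.5). For a fixed graph, a semidefinite program finds a strategy within $\pi/2$ of the best. The gain can be polynomial even at bounded degree.

Third, we construct two-step graphs that each allow a gain of order $\sqrt N$, but allow only a constant gain once actions may influence which of them occurs (Theorem 4.8). This holds even though the realized graph is fully observed.

## 2 Problem Setting and Notation

**Networked Multi-Agent MDP.** We use the model of Le and Ta with $N$ agents, times $0,\dots,H$ where $H\ge1$, and discount $\gamma\in(0,1)$. The initial joint state has an arbitrary law. Agent $i$ draws $a^i_t\sim\pi_{\theta_i}(\cdot\mid s^i_t)$ and receives $r^i(s^i_t,a^i_t)\in[0,1]$. Its parent set $P^i_t=\mathrm{Pa}^i(s^i_t)$ contains $i$. The next local states are conditionally independent, and the law of $s^i_{t+1}$ depends only on the states and actions of the agents in $P^i_t$.

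A *node* is a pair $x=(j,t)$, so there are $n=N(H+1)$ nodes. Node $x$ has an action $a_x$, a reward $r_x$, a weight $w_x=\gamma^t$ and a score $\psi_x=\nabla_{\boldsymbol\theta}\log\pi_{\theta_j}(a^j_t\mid s^j_t)$. The return is $Y=\sum_xw_xr_x$, and $J=\mathbb EY$. Unless stated otherwise, $\|\psi_x\|\le B$ at the parameter under consideration.

Scores of different agents are orthogonal. We call a policy *time-separated* if scores of different nodes are always orthogonal. Tabular policies whose state includes the time are an example.

**Schedules and Cones.** The *schedule* of an episode is $G=(P^i_t)_{i\le N,\,t<H}$. For $x=(j,t)$, put
$$C_x(t)=\{j\},\qquad C_x(k+1)=\{i:P^i_k\cap C_x(k)\ne\emptyset\}.$$
The *cone* of $x$ is $C_x=\{(i,k):k\ge t,\ i\in C_x(k)\}$. Thus $(i,k)\in C_x$ exactly when $k-t$ is at least the meeting time $T_{ji}$. We write $w(C)=\sum_{y\in C}w_y$.

Prior knowledge about the graph is a nonempty family $\mathcal F$ of schedules. An MDP *obeys* $\mathcal F$ if its schedule lies in $\mathcal F$ whatever actions are taken. A static graph gives a family with one member.

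**Pruning.** The estimator of Le and Ta is $\sum_x\psi_x\sum_{y\in C_x}w_yr_y$. For time-separated policies its worst-case variance is $B^2\mathsf U(\mathcal F)$, where
$$\mathsf U(\mathcal F)=\max_{G\in\mathcal F}\sum_xw(C_x)^2 .$$
Orthogonality gives the upper bound. Equality holds for the maximizing schedule when all rewards are $1$ and all scores have norm $B$.

**Minimax Risk.** An *interface* consists of finite state and action spaces, the maps $\mathrm{Pa}^i$, a differentiable policy with positive action probabilities, and a parameter $\boldsymbol\theta$. The learner knows the interface and $\mathcal F$, but not the initial law, transitions or reward functions. It runs $m$ episodes, choosing actions by any rule, and observes all states, actions and rewards. Define
$$\mathcal R_m(\mathcal F)=\sup_{\text{interface}}\ \inf_{\text{learner}}\ \sup_{\text{MDP obeying }\mathcal F}\mathbb E\|\hat g-\nabla J(\boldsymbol\theta)\|^2 .$$
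The risk $\mathcal R^{\rm sep}_m$ is the same quantity restricted to time-separated policies.

## 3 Motivation: Prune or subtract

Let $M$ be a Sylvester Hadamard matrix of order $q$. Take $q$ sources and $q$ receivers, and let source $j$ influence receiver $i$ when $M_{ji}=1$. Suppose that only the receivers are rewarded, at a single time.

Pruning gives source $j$ the signal $\sum_{i:M_{ji}=1}r^i$. If all rewards follow a common coin flip, the variances of these signals sum to order $q^3$. The global reward gives the same order.

Now let each source also *subtract* the rewards it cannot influence. This adds no bias, and its signal becomes $(Mr)_j$. For every reward vector,
$$\|Mr\|^2=q\|r\|^2\le q^2 .$$
The pruned rewards therefore carry useful information. They cannot explain the noise for every source, but they always explain it for most sources.

## 4 Main Results

### 4.1 Policy Gradient as a Guessing Game

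An *outcome* is a pair $\omega=(G,r)$ with $G\in\mathcal F$ and $r\in\{0,1\}^n$. Each node $x$ is a player. Its view, $\mathrm{view}_x(\omega)$, consists of its cone, its own parent set, and the parent sets and rewards of all nodes outside its cone.

A *strategy* $b$ has each player guess the return from its view, with error $e_x(\omega)=Y(\omega)-b_x(\mathrm{view}_x(\omega))$. The value of the game is
$$\mathsf V(\mathcal F)=\min_b\max_\omega\sum_xe_x(\omega)^2=\max_p\sum_x\mathbb E_p\mathrm{Var}_p(Y\mid\mathrm{view}_x),\tag{1}$$
where $p$ ranges over laws on outcomes. The second equality is the minimax theorem, since guesses can be clipped to $[0,n]$ and the loss is convex in $b$. We abbreviate $\mathsf V(\{G\})$ to $\mathsf V(G)$, and likewise for $\mathsf U$.

To obtain an outcome from an episode, round each reward independently to a bit with the same mean.

**Lemma 4.1.** *Given $s^j_t$, the action $a^j_t$ is independent of $\mathrm{view}_{(j,t)}$. For $u\le t$, $\mathrm{view}_{(j,u)}$ is a function of $\mathrm{view}_{(j,t)}$. Every strategy gives an unbiased estimator $\sum_x\psi_xe_x(\omega)$ of $\nabla J$.*

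Pruning is the strategy that guesses that all unseen rewards are zero.

### 4.2 Minimax Analysis

**Theorem 4.2.** *Let $\kappa=\min\{H+1,\ 4(1+\lceil\log_2(H+1)\rceil)(1+\ln 2N)\}$. For every $\mathcal F$ and $m$,*
$$\mathcal R^{\rm sep}_m(\mathcal F)\le\frac{B^2\mathsf V(\mathcal F)}m,\qquad\mathcal R_m(\mathcal F)\le\frac{\kappa B^2\mathsf V(\mathcal F)}m .$$
*Both bounds are achieved by averaging unbiased on-policy estimates. For $\eta\in(0,1/2)$ and $m\ge40n^5/\eta^3$,*
$$\mathcal R_m(\mathcal F)\ge\mathcal R^{\rm sep}_m(\mathcal F)\ge(1-2\eta)\frac{B^2\mathsf V(\mathcal F)}m .$$

Le and Ta assume bounded scores in their graph approximation lemma, but only a second moment bound in their sample complexity theorem. Under that weaker assumption, pruning with centered rewards is already optimal.

**Proposition 4.3.** *Replace $\|\psi_x\|\le B$ by $\mathbb E[\|\psi_x\|^2\mid s^j_t]\le B^2$, and require on-policy episodes. Then $m\,\mathcal R_m^{\rm sep}(\mathcal F)\to B^2\mathsf U(\mathcal F)/4$ for every $\mathcal F$.*

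**Remark 4.4.** Le and Ta apply the bound of Yuan et al. (2022), in which the number of episodes is proportional to a variance bound $\nu$. By Theorem 4.2, the best $\nu$ for unbiased estimators with bounded scores lies between $B^2\mathsf V$ and $\kappa B^2\mathsf V$.

Their appendix states $\nu=B^2\Gamma/(1-\gamma)^3$ in our notation, where $\Gamma=\sum_{j,i}\gamma^{T_{ji}}\le N^2$ for a static graph. The derivation bounds the squared norm of a sum of correlated terms by the sum of their squared norms. No unbiased estimator satisfies that bound in general. On the complete graph, let all rewards at time 1 equal one fair bit and let the others be zero. Then (1) gives $\mathsf V\ge\gamma^2N^3/4$, and the policy in our lower bound satisfies their assumptions. This concerns their variance bound only. It does not rule out reaching their stationarity rate by another argument.

### 4.3 How Far Pruning Can Be Improved

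**Theorem 4.5.** *For every $\mathcal F$,*
$$\frac{\mathsf U(\mathcal F)}{64N}\le\mathsf V(\mathcal F)\le\frac{\mathsf U(\mathcal F)}4 .$$
*The static graph of Section 3 has $\mathsf U/\mathsf V\ge\gamma^2N/200$ for every $H\ge1$.*

For a fixed schedule $G$, call an $n\times n$ matrix $W$ *admissible* if $W_{xy}=w_y$ whenever $y\in C_x$. Both $Wr$ and $W(r-\frac12\mathbf 1)$ are then the error vectors of strategies. Define the semidefinite program
$$\vartheta(G)=\min\Big\{\sum_y\lambda_y:\ W\text{ admissible},\ W^\top W\preceq\mathrm{diag}(\lambda)\Big\}.$$

**Proposition 4.6.** *For every schedule, $\vartheta(G)/(2\pi)\le\mathsf V(G)\le\vartheta(G)/4$. The upper bound is achieved by the errors $W(r-\frac12\mathbf 1)$ for an optimal $W$.*

Sparse graphs can also gain a polynomial factor.

**Proposition 4.7.** *Let $q$ be a prime power, $d=q+1$ and $H\ge L\ge1$. There is a static graph on $N=(L+1)(q^2+q+1)^L$ agents, with in-degree and out-degree at most $d$ apart from self-loops, such that*
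$$\mathsf U\ge\frac{N(d\gamma)^{2L}}{L+1},\qquad\mathsf V\ge\frac{N(d\gamma^2)^L}{4(L+1)} .$$
*If $\gamma<\sqrt{d-1}/d$, then $\mathsf V\le CN$, with $C$ depending only on $d$ and $\gamma$.*

On these graphs the variance per agent of pruning grows polynomially in $N$ once $\gamma>1/d$. The value per agent stays bounded until $\gamma$ is about $1/\sqrt d$.

### 4.4 The Price of State Dependence

It is tempting to observe the realized schedule and play the best strategy for it. This is valid when the schedule is a function of the initial state. Write $\mathcal R_m^{\rm exo}$ for the risk restricted to such MDPs. Appendix B shows that
$$\mathcal R_m^{\rm exo}(\mathcal F)\le\kappa B^2\max_{G\in\mathcal F}\mathsf V(G)/m .\tag{2}$$
When the graph may respond to actions, no estimator has a comparable guarantee.

**Theorem 4.8.** *Let $H=2$, let $q\ge7$ be a prime power, and let $N=2(q^2+q+1)$. There is a family $\mathcal F$ such that, for an absolute constant $C$,*
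$$\max_{G\in\mathcal F}\mathsf V(G)\le CN^{5/2},\qquad\mathsf V(\mathcal F)\ge\gamma^4N^3/2400 .$$
*Hence $\mathcal R_m^{\rm exo}(\mathcal F)=O(B^2N^{5/2}/m)$ for all $m$, while $\mathcal R_m(\mathcal F)=\Omega(\gamma^4B^2N^3/m)$ for $m\ge CN^5$.*

The global reward estimator has variance $O(B^2N^3)$ at $H=2$. At a fixed discount, observing these graphs is therefore worth only a constant factor.

In the construction, each player sees a biased sample of the rewards. The whole graph contains enough information to correct the bias. However, the relevant part of the graph lies inside the player's cone, where its own action may have changed it.

## 5 Limitations and Conclusions

**Limitations.**

- The hard MDPs have correlated initial states and state spaces that grow with $m$. Small state spaces or a learnable critic may allow lower error.
- We study gradient estimation. We do not determine the complexity of finding a stationary point.
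- For a general family, the game has exponential size.
- Theorem 4.5 gives $\mathsf V(\mathcal F)\le16N\max_G\mathsf V(G)$. The largest price of state dependence therefore lies between orders $\sqrt N$ and $N$, and its exponent remains open.

**Conclusion.** With bounded scores, the worst-case value of a dependence graph is governed by how well the return can be guessed from outside each cone. Pruning can lose a factor of order $N$ in this game. When the graph reacts to the agents, it can be optimal up to a constant even though every realized graph allows a polynomial gain.

## Appendix

## A Related Work

**Credit assignment.** Weber et al. (2019) show that any function of the non-descendants of a node in a fixed computation graph is a valid baseline, and discuss conditional expectations as baselines. Lemma 4.1 combines that idea with the meeting-time identity of Le and Ta. Spooner et al. (2021) and Syed and Bai (2025) remove rewards that an action cannot influence. Kuba et al. (2021) optimize a baseline for a given MDP. These works analyze particular classes of estimators, whereas Theorem 4.2 covers all learners. Subtracting the output of peers to remove common noise is known in economics as relative performance evaluation (Holmström, 1982).

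**Lower bounds.** Bagnell and Ng (2005) give a lower bound for learning from a global reward. Kallus and Uehara (2020) derive efficiency bounds for single-agent policy gradients. Paczolay et al. (2026) and Cesani et al. (2026) prove lower bounds for single-agent policy optimization. Kandiros et al. (2026) bound the minimax risk of one experiment on a fixed interference network. We know of no earlier minimax characterization for graphs that depend on the state.

**Techniques.** The game is a squared-loss relative of hat guessing (Butler et al., 2008). Hiding noise in an unknown function of a large observed state follows Robins and Ritov (1997). The program $\vartheta$ resembles the theta function of Lovász (1979), and its analysis uses the Gaussian sign argument behind the $\pi/2$ theorem (Nesterov, 1998). The upper bound in Theorem 4.8 uses inverse probability weighting.

## B Proofs of Lemma 4.1 and the Upper Bounds

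**Proof of Lemma 4.1.** Generate every action, transition and rounding from its own independent random variable. Fix the initial state and all of these variables except the one for $a_x$, where $x=(j,t)$. Compare two values of $a_x$.

The two runs agree before time $t$, and their states agree at time $t$. We claim that at each $k\ge t$ they have the same set $C_x(k)$, and the same states and actions outside it. This holds for $k=t$.

Suppose that it holds at $k$. Agents in $C_x(k)$ remain in the cone. Every other agent has the same state, and hence the same parent set, in both runs. So the sets $C_x(k+1)$ agree. An agent outside $C_x(k+1)$ has all its parents outside $C_x(k)$, so its next state and action agree. This proves the claim.

Both $s^j_t$ and $\mathrm{view}_x$ are therefore functions of the fixed variables, which gives the conditional independence.

For $u\le t$ we have $C_{(j,t)}\subseteq C_{(j,u)}$, so $(j,t)$ sees every parent set and reward that $(j,u)$ sees. These parent sets determine $C_{(j,u)}$ by its defining recursion. This proves the second assertion.

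Finally, $\nabla J=\mathbb E[Y\sum_x\psi_x]$, and rounding preserves this expectation. Scores have conditional mean zero, so $\mathbb E[\psi_xb_x(\mathrm{view}_x)]=0$. ∎

**Upper bounds in Theorem 4.2.** Take an optimal strategy. It suffices to bound the second moment of an unbiased estimate from one episode.

Let $g=\sum_x\psi_xe_x$. For time-separated policies, $\|g\|^2\le B^2\sum_xe_x^2\le B^2\mathsf V$. In general, Cauchy–Schwarz over time gives $\|g\|^2\le(H+1)B^2\mathsf V$.

For the logarithmic bound, let $I_0=\{0\}$ and $I_\ell=\{t\le H:2^{\ell-1}\le t<2^\ell\}$ for $1\le\ell\le\lceil\log_2(H+1)\rceil$. Let $\bar e_{j\ell}$ be the average of $e_{(j,u)}$ over $u\in I_{\max(\ell-1,0)}$, and put
$$S_{j\ell}=\sum_{t\in I_\ell}\psi_{(j,t)},\qquad\bar g=\sum_{j,\ell}S_{j\ell}\,\bar e_{j\ell}.$$
Each score is paired with guesses from the same or earlier times, so $\bar g$ is unbiased by Lemma 4.1. Jensen's inequality gives $\sum_{j,\ell}|I_\ell|\bar e_{j\ell}^2\le2\mathsf V$. By Cauchy–Schwarz over $\ell$ and orthogonality across agents,
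$$\|\bar g\|^2\le2\mathsf V\sum_\ell\max_j\frac{\|S_{j\ell}\|^2}{|I_\ell|}.$$
A sum $S$ of $k$ martingale differences of norm at most $B$ in a Hilbert space satisfies $\mathbb P(\|S\|^2\ge2kB^2u)\le2e^{-u}$ (Pinelis, 1994, Theorem 3.5). A union bound and integration show that each maximum has mean at most $2B^2(1+\ln2N)$. Summing over $\ell$ gives the second term in $\kappa$. ∎

**Proof of (2).** If $G$ is a function of the initial state, it is also determined by the fixed variables in the proof of Lemma 4.1. The guesses may then depend on $G$. Apply the preceding argument with the optimal strategy for the realized $G$. ∎

## C Proofs of the Lower Bounds in Section 4.2

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose that a smooth family of laws on a finite set has Fisher information at most $I$ for all $\beta\in[-\rho,\rho]$. Under the prior density $\rho^{-1}\cos^2(\pi\beta/2\rho)$, every estimator satisfies
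$$\mathbb E(\hat\beta-\beta)^2\ge(I+\pi^2/\rho^2)^{-1}.\tag{3}$$

### C.1 Lower bound in Theorem 4.2

Let $p$ attain the maximum in (1), and put
$$f_x=Y-\mathbb E_p[Y\mid\mathrm{view}_x],\qquad v_x=\mathbb E_pf_x^2=\mathbb E_p[f_xY].$$
Then $|f_x|\le n$ and $\sum_xv_x=\mathsf V$. Independent fair rewards show that $\mathsf V\ge1/4$.

**Step 1: random scripts.** Actions are $\pm1$. A *script* is a triple $(x,\omega^+,\omega^-)$ with $\mathrm{view}_x(\omega^+)=\mathrm{view}_x(\omega^-)$. It prescribes the outcome $\omega^{a_x}$.

Let $\rho=\eta/n^2$ and $\beta\in[-\rho,\rho]^n$. To draw a script, choose $x$ uniformly and draw its view under $p$. Then draw $\omega^\pm$ from
$$p(\omega\mid\mathrm{view}_x)\,\big(1\pm n\beta_xf_x(\omega)\big).$$
These are probability laws, because $f_x$ has conditional mean zero and $|n\beta_xf_x|\le\eta$. For each fixed array $\mathbf a$ of actions, the prescribed outcome has law
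$$p(\omega)\Lambda_\beta(\mathbf a,\omega),\qquad\Lambda_\beta(\mathbf a,\omega)=1+\sum_x\beta_xa_xf_x(\omega)\ge1-\eta .\tag{4}$$

**Step 2: an MDP that follows the scripts.** Fix a table of $Z$ scripts. Each episode starts with a uniform index $z\in[Z]$, given to all agents. A local state consists of $z$, the time, a record of labeled past actions, and a parent set. The map $\mathrm{Pa}^i$ reads the last component.

Records start empty. At each transition an agent collects its parents' records and current actions. By induction, node $y$ knows $a_x$, from its record or as its own action, exactly when $y\in C_x$.

Let $(x,\omega^+,\omega^-)$ be script $z$. A node takes its parent set from $\omega^{a_x}$ if $a_x$ is in its record, and from $\omega^+$ otherwise. It takes its reward from $\omega^{a_x}$ if it knows $a_x$, and from $\omega^+$ otherwise. Unreachable states and the unused parent sets at time $H$ are handled in any fixed way.

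Suppose that the parent sets before time $k$ agree with $\omega^{a_x}$. Then so does the cone of $x$ through time $k$. Any entry at time $k$ that is read from $\omega^+$ by default belongs to $\mathrm{view}_x$, where the two outcomes agree. By induction the realized outcome is $\omega^{a_x}$, so the MDP obeys $\mathcal F$.

The interface does not depend on the table. Moreover, the observed episode is a function of $(z,\mathbf a,\omega)$ that does not depend on the table.

Use the time-separated policy $\pi(a_x)\propto\exp(B\theta_xa_x)$ at $\boldsymbol\theta=0$. Its scores have norm $B$.

**Step 3: removing the table.** Draw the coordinates of $\beta$ independently from the prior in (3), and fill the table with scripts that are independent given $\beta$. By (4), the average of $J$ over tables is
$$\mathbb E_pY+\sum_x\beta_xv_x\tanh(B\theta_x).$$
So, given $\beta$, the gradient $\nabla J(0)$ is an average of $Z$ independent bounded vectors with mean $(B\beta_xv_x)_x$.

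The $m$ indices are distinct except with probability at most $m^2/Z$. Up to that probability, the data can be coupled with an experiment that draws a fresh script in each episode. We may clip $\hat g$ to a cube that contains all possible gradients and does not depend on $Z$.

It follows that the Bayes risk is at least the Bayes risk for estimating $(B\beta_xv_x)_x$ with fresh scripts, minus a term that vanishes as $Z\to\infty$ uniformly over learners. Since $\mathcal R^{\rm sep}_m$ is a supremum over interfaces, it suffices to bound the latter risk.

**Step 4: information.** Condition on $z$ and on the earlier episodes. Let $\sigma(\mathbf a,\omega)$ be the product of the learner's action probabilities along an episode. It does not depend on $\beta$, and $\sum_{\mathbf a}\sigma(\mathbf a,\omega)=1$ for each $\omega$.

Given the script, the environment is deterministic. By (4), the episode therefore has probability $\sigma p\Lambda_\beta$. Its Fisher information about $\beta_x$ is
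$$\sum_{\mathbf a,\omega}\sigma(\mathbf a,\omega)\,p(\omega)\frac{f_x(\omega)^2}{\Lambda_\beta(\mathbf a,\omega)}\le\frac{v_x}{1-\eta}.$$
Conditional information adds over episodes. Apply (3) to each coordinate with the others fixed, and then apply Cauchy–Schwarz. The risk is at least
$$\sum_x\frac{B^2v_x^2}{mv_x/(1-\eta)+\pi^2n^4/\eta^2}\ \ge\ \frac{B^2\mathsf V^2}{m\mathsf V/(1-\eta)+\pi^2n^5/\eta^2}.$$
For $m\ge40n^5/\eta^3$, the last term of the denominator is at most $\eta m\mathsf V$. The risk is then at least $\frac{1-\eta}{1+\eta}B^2\mathsf V/m\ge(1-2\eta)B^2\mathsf V/m$. ∎

### C.2 Proof of Proposition 4.3

For the upper bound, use the errors $e_x=\sum_{y\in C_x}w_y(r_y-\frac12)$. They satisfy $|e_x|\le w(C_x)/2$. By Lemma 4.1, $C_x$ is conditionally independent of $a_x$. Hence $\mathbb E\|\sum_x\psi_xe_x\|^2\le B^2\mathsf U/4$.

For the lower bound, fix a schedule attaining $\mathsf U$ and let $\delta\in(0,1)$. Use actions $\{0,\pm1\}$, with
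$$\pi(a_x=\pm1)=\tfrac\delta2\big(1\pm\tanh(B\theta_x/\sqrt\delta)\big).$$
At $\boldsymbol\theta=0$ the score is $Ba_x/\sqrt\delta$, which has second moment $B^2$.

A script now consists of independent bits $c(x,a)$ with means $(1+a\beta_x)/2$, for $a=\pm1$. Node $y$ receives $c(x,a_x)$ if $x$ is the only node with $a_x\ne0$ and $y\in C_x$. If there is no such unique node, it receives zero. The records of Step 2 implement this rule, and Step 3 reduces the problem to fresh scripts.

Coordinate $x$ of the mean gradient is $B\sqrt\delta\,\beta_xu_x/2$, for a constant $u_x\ge(1-\delta)^nw(C_x)$. Even revealing every bit $c(x,a_x)$ with $a_x\neq0$ gives information only $\delta/(1-\beta_x^2)$ about $\beta_x$ per episode. By (3) with $\rho=\delta$,
$$\mathcal R^{\rm sep}_m\ge\frac{B^2\delta(1-\delta)^{2n}\,\mathsf U/4}{m\delta/(1-\delta^2)+\pi^2/\delta^2}.$$
Multiply by $m$, let $m\to\infty$, and then let $\delta\to0$. ∎

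## D Proofs for Section 4.3

**Proof of Theorem 4.5.** The centered errors in Appendix C.2 give $\mathsf V\le\mathsf U/4$.

For the lower bound, let $\tau_k=\sum_{u=k}^H\gamma^u$. Set $k_0=H$. As long as possible, let $k_{s+1}$ be the largest $k\ge0$ with $\tau_k\ge2\tau_{k_s}$. Consider the intervals $\{H\}$ and $[k_{s+1},k_s)$. The interval starting at $k_s$ has discounted weight at least $\tau_{k_s}/2$. If $k_s$ is the smallest chosen index with $k_s\ge u$, then $\tau_u<2\tau_{k_s}$. So every $[u,H]$ contains a whole interval of weight at least $\tau_u/4$.

Fix a schedule attaining $\mathsf U$. Give each agent an independent fair bit on each interval, used as its reward throughout that interval. Set all other rewards to zero.

If agent $i$ enters $C_x$ at time $u_i$, then $x$ does not see one of its bits of weight at least $\tau_{u_i}/4$. Therefore
$$\mathrm{Var}(Y\mid\mathrm{view}_x)\ge\frac1{64}\sum_i\tau_{u_i}^2\ge\frac{w(C_x)^2}{64N}.$$
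Summing over $x$ and using (1) proves the lower bound.

For the Hadamard graph, $N=2q$. Let the receivers prune, and give source $j$ at time $t$ the error
$$\sum_{k\ge t}\gamma^kr^j_k+\sum_{k>t}\gamma^k(Mr_k)_j,$$
where $r_k$ is the vector of receiver rewards. The coefficients are admissible. Since $\|Mr_k\|\le q$, we get $\mathsf V\le5q^2\sum_{t\ge0}\tau_t^2$.

Each source reaches at least $q/2$ receivers, so $\mathsf U\ge\frac14q^3\sum_{t\ge1}\tau_t^2$. Also $\tau_0\le2\tau_1/\gamma$, which gives $\sum_{t\ge0}\tau_t^2\le5\gamma^{-2}\sum_{t\ge1}\tau_t^2$. Hence $\mathsf U/\mathsf V\ge\gamma^2q/100$. ∎

**Proof of Proposition 4.6.** Semidefinite duality gives $\vartheta=\min_W\max_\Sigma\mathrm{tr}(W\Sigma W^\top)$, where $\Sigma$ ranges over correlation matrices. Taking $\Sigma=(2r-\mathbf 1)(2r-\mathbf 1)^\top$ proves the upper bound.

By the minimax theorem, some $\Sigma$ satisfies $\vartheta=\sum_x\sigma_x^2$, where $\sigma_x^2$ is the minimum of $W_x\Sigma W_x^\top$ over admissible rows $W_x$. Let $\xi\sim\mathcal N(0,\Sigma)$ and $r_y=1\{\xi_y>0\}$. Put $\zeta_x=W_x\xi$ for a minimizing row.

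By optimality, $\zeta_x$ is uncorrelated with $(\xi_y)_{y\notin C_x}$. It is therefore independent of $\mathrm{view}_x$, and $\sum_yw_y\mathbb E[\xi_y\zeta_x]=\sigma_x^2$. For jointly Gaussian variables, $\mathbb E[r_y\zeta_x]=\mathbb E[\xi_y\zeta_x]/\sqrt{2\pi}$.

Every strategy thus has $\mathbb E[e_x\zeta_x]=\sigma_x^2/\sqrt{2\pi}$. Cauchy–Schwarz gives $\mathbb Ee_x^2\ge\sigma_x^2/(2\pi)$, and summing over $x$ finishes the proof. ∎

The remaining proofs use a projective plane of order $q$. It has $v=q^2+q+1$ points and $v$ lines, and any two lines meet in exactly one point. Its line–point incidence matrix $A$ has row and column sums $q+1$, and $A^\top A=qI+\mathbf 1\mathbf 1^\top$.

**Proof of Proposition 4.7.** The agents are the pairs $(a,u)\in\{0,\dots,L\}\times[v]^L$. Agent $(a,u)$ is a parent of $(a+1,u')$ if $u$ and $u'$ agree outside coordinate $a+1$ and $A_{u_{a+1}u'_{a+1}}=1$.

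Each of the $v^L$ agents in layer 0 reaches $d^L$ agents in layer $L$ after $L$ steps. This gives the bound on $\mathsf U$. With independent fair rewards at all nodes, it also gives the lower bound on $\mathsf V$.

Let $Q=A-(\mathbf 1\mathbf 1^\top-A)/q$. This matrix equals 1 on incidences, has row and column sums 1, and has norm $\lambda=d/\sqrt q$. Give layer $a$ at time $t$ the error vector
$$\sum_{h=0}^{L-a}\ \sum_{k\ge t+h}\gamma^k\big(I^{\otimes a}\otimes Q^{\otimes h}\otimes I^{\otimes(L-a-h)}\big)\,r_k^{(a+h)},$$
where $r^{(a+h)}_k$ is the reward vector of layer $a+h$. The tensor product equals 1 on reachable pairs, so the coefficients are admissible.

For fixed $h$ and $k$, the terms stacked over $a$ have norm at most $\gamma^k\lambda^h\sqrt N$. If $\lambda\gamma<1$, summing the geometric series gives
$$\mathsf V\le\frac N{(1-\gamma^2)(1-\gamma)^2(1-\lambda\gamma)^2}.\qquad∎$$

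## E Proof of Theorem 4.8

**The family.** There is one agent for each line and each point of the plane. A line has only itself as a parent. The parents of a point $i$ are itself and the following lines:

- at time 0, all lines that do not contain $i$;
- at time 1, some subset of the lines that contain $i$.

Encode the schedule by a $0/1$ matrix $K\le A$, with $K_{\ell i}=1$ when $i\in\ell$ and $\ell\notin P^i_1$. Point $i$ is outside the cone of $(\ell,0)$ at time 1 exactly when $A_{\ell i}=1$. It is outside at time 2 exactly when $K_{\ell i}=1$.

Put $K$ in $\mathcal F$ if there are numbers $\alpha_{\ell i}\in[1/4,1]$ such that the matrix $E_{\ell i}=K_{\ell i}/\alpha_{\ell i}-A_{\ell i}$ satisfies
$$\|Eu\|^2\le80(q+1)v\qquad\text{for all }u\in\{0,1\}^v.\tag{5}$$

**Each schedule is easy.** Fix $K\in\mathcal F$ and such an $\alpha$. Let
$$W^{(1)}=\mathbf 1\mathbf 1^\top-\frac v{q+1}A,\qquad W^{(2)}=W^{(1)}-\frac v{q+1}E .$$
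The first matrix equals 1 where $A=0$, and the second equals 1 where $K=0$. Writing $r_k$ for the point rewards at time $k$, player $(\ell,0)$ can therefore use the error
$$\sum_k\gamma^kr^\ell_k+\gamma(W^{(1)}r_1)_\ell+\gamma^2(W^{(2)}r_2)_\ell .$$
We have $W^{(1)}\mathbf 1=0$, so $\|W^{(1)}\|=v\sqrt q/(q+1)$. Together with (5), this shows that these squared errors sum to $O(q^5)$.

Every other player has at most $q+3$ nodes in its cone. By pruning, these players contribute $O(q^4)$ in total. Thus $\mathsf V(G)=O(q^5)=O(N^{5/2})$.

**A hard law on outcomes.** Draw an outcome as follows.

1. Choose $\mu$ uniformly from $\{1/3,2/3\}$.
2. Give the points independent Bernoulli$(\mu)$ rewards $r^i$ at time 2. All other rewards are zero.
3. Put $c_i=1/(4\mu)$ if $r^i=1$, and $c_i=1/(4(1-\mu))$ otherwise. Thus $c_i\in\{3/8,3/4\}$.
4. Independently declare each line *balanced* with probability $1/2$. Set $\alpha_{\ell i}=c_i$ if $\ell$ is balanced, and $\alpha_{\ell i}=1-c_i$ otherwise.
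5. For each incidence, independently draw $K_{\ell i}\sim\mathrm{Bernoulli}(\alpha_{\ell i})$.

We first show that $K\in\mathcal F$ with high probability. All $\alpha_{\ell i}$ are at least $1/4$. Given $\alpha$, the entries of $E$ on incidences are independent, centered and contained in $[-1,3]$, and its other entries vanish.

For fixed $u$, Hoeffding's lemma shows that the independent variables $(Eu)_\ell$ are sub-Gaussian with variance proxy $\sigma^2=4(q+1)$. Hence $\mathbb E\exp\big((Eu)_\ell^2/(4\sigma^2)\big)\le\sqrt2$. Markov's inequality and a union bound over $u$ give
$$\mathbb P(K\notin\mathcal F)\le2^v\,2^{v/2}e^{-5v}\le e^{-3v}.\tag{6}$$

**A balanced line learns nothing about $\mu$.** Condition on $\ell$ being balanced. The random part of $\mathrm{view}_{(\ell,0)}$ is determined by two collections of variables.

The first consists of the pairs $(K_{\ell i},K_{\ell i}r^i)$ for $i\in\ell$. Given $\mu$, they are independent. By the choice of $c_i$, they equal $(1,1)$, $(1,0)$ and $(0,0)$ with probabilities $1/4$, $1/4$ and $1/2$, for either value of $\mu$.

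The second consists of the entries $K_{\ell'i}$ with $\ell'\ne\ell$ and $i\in\ell\cap\ell'$. Each line $\ell'$ contributes exactly one entry. Condition on $\mu$, the rewards and the first collection, and average over whether each $\ell'$ is balanced. The entries are then independent bits of mean $\frac12c_i+\frac12(1-c_i)=\frac12$.

So, given that $\ell$ is balanced, its view is independent of $\mu$.

**The family is hard.** Take any strategy for $\mathcal F$. Extend it by zero to other views, and clip its guesses to $[0,\gamma^2v]$. Clipping increases no error under our law, since $Y=\gamma^2\sum_ir^i$ lies in that interval.

Let $b$ be the guess of $(\ell,0)$. Given that $\ell$ is balanced,
$$\mathbb E(\gamma^2v\mu-b)^2\ge\gamma^4v^2/36,\qquad\mathbb E(Y-\gamma^2v\mu)^2\le\gamma^4v/4 .$$
Since $v\ge57$, the triangle inequality shows that the root mean square of $Y-b$ is at least $\gamma^2(v/6-\sqrt v/2)\ge\gamma^2v/12$.

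Each line is balanced with probability $1/2$, so the expected loss of the $v$ players $(\ell,0)$ is at least $\gamma^4v^3/288$. Their loss never exceeds $\gamma^4v^3$. By (6), some outcome with $K\in\mathcal F$ has loss at least
$$\gamma^4v^3\big(1/288-e^{-3v}\big)\ge\gamma^4v^3/300=\gamma^4N^3/2400 .$$
This proves the bound on $\mathsf V(\mathcal F)$. The two statements about risk follow from (2) and from Theorem 4.2 with $\eta=1/4$, since $\kappa\le3$ and $n=3N$. ∎
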